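\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage{times,booktabs,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{observation}[thm]{Observation}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\lrp}[1]{\left(#1\right)}

\title{Learning to Abstain without Contradiction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that may abstain should commit only to predictions that retraining would not reverse.
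We require that two independent runs of a learner give opposite labels at \emph{no point of the domain},
while each errs or abstains on at most an $\alpha$ fraction of the data.
We show that every class of finite VC dimension $d$ can be learned in this way, and determine how many labels it takes.
With unlabeled data, the worst-case answer is $d^{3/2}/\alpha$, up to a logarithm in $1/\alpha$.
Without unlabeled data, even halfspaces require order $d^2/\alpha$ labels, for every learner.
For a finite ensemble of $p$ predictors, we characterize the necessary amounts of both kinds of data up to powers of $\ln \ln p$,
including their dependence on label noise, and attain them with a weighted vote learned in linear time.
For ensembles of ``specialists,'' the saving from unlabeled data can be unbounded.
\end{abstract}

\section{Introduction}

Suppose two hospitals serve the same population, and each trains a diagnostic classifier on its own records.
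A patient visits both. If one classifier gives a diagnosis and the other declines, little harm is done.
If they give opposite diagnoses, then at least one has committed to an accident of its training set.
Knowing that such patients are rare is not enough when a patient's case is unusual,
or when someone searches for a disagreement on purpose.

The classical remedy is to predict only where all hypotheses consistent with the data agree (\cite{RS88, EYW10}).
This excludes contradictions by excluding errors,
but even for halfspaces in the plane it can force abstention almost everywhere (\cite{EYW10}).
A more recent remedy is to require that two runs with a shared random seed output the same classifier (\cite{ILPS22}).
That is impossible even for thresholds on the line (\cite{ALMM19, BGH23}).

Our starting point is the work of Balsubramani (\cite{B16}) on aggregating an ensemble into an abstaining classifier.
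Given bounds on the members' error rates and their predictions on unlabeled data,
that work finds the Pareto frontier between abstaining and erring, and shows that weighted votes abstaining at low margins attain it.
Its premise is that unlabeled data make learning to abstain easier.
But the error bounds are inputs to its game, so it does not say whether unlabeled data save any labels.
For ordinary classification they save none in the worst case,
because the standard lower bound holds even when the unlabeled distribution is known.

This paper shows that they do save labels once a commitment has to survive retraining, and determines how many.
Table \ref{tab:main} gives the result for halfspaces.
The semi-supervised bound extends to every VC class.
The learner is again a weighted vote that abstains at low margins,
whereas the lower bounds hold for all learners.

\begin{table}[h]
\centering
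\begin{tabular}{lcc}
\toprule
 & Supervised & Semi-supervised \\
\midrule
Runs may contradict each other (classical) & $d/\alpha$ & $d/\alpha$ \\
Runs may not contradict each other (Thms. \ref{thm:vc}, \ref{thm:half}) & $d^{2}/\alpha$ & $d^{3/2}/\alpha$ \\
\bottomrule
\end{tabular}
\caption{Labels necessary and sufficient to learn noise-free halfspaces in $\RR^d$ under an arbitrary distribution,
erring or abstaining at rate $\alpha$, with constant confidence.
The entries are tight up to constants and powers of $\ln(1/\alpha)$.}
\label{tab:main}
\end{table}

Section \ref{sec:setup} sets up the problem.
Section \ref{sec:upper} gives the learner, first for a finite ensemble and then for any VC class.
Section \ref{sec:lower} shows how to find a contradiction between two runs of any learner with too little data,
and describes the resulting Pareto frontier.
Section \ref{sec:disc} covers related work, specialists, and a consequence for replicable learning.
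Proofs are in Appendix \ref{sec:proofs}.

\section{A Semi-Supervised Setting with Two Runs}
\label{sec:setup}

An \emph{ensemble} $\cH$ is a set of predictors $h : \cX \to \{-1,1\}$.
Examples $(x,y)$ come from an unknown distribution $D$ on $\cX \times \{-1,1\}$, and $\err(h) = \Pr(h(x) \neq y)$.
We say that $D$ has \emph{noise at most $\eta$} if some $h \in \cH$ has $\err(h) \leq \eta$,
and is \emph{noise-free} if this holds with $\eta = 0$.

A learner receives $n$ labeled and $u$ unlabeled i.i.d. examples; it is \emph{supervised} if $u = 0$.
It outputs $g : \cX \to \{-1,0,1\}$, where $0$ means abstaining.
The \emph{miss rate} $\ell(g) = \Pr(g(x) \neq y)$ is the sum of the abstain rate $\Pr(g(x) = 0)$ and the error rate $\Pr(g(x) = -y)$.

\begin{defn}
Classifiers $g, g'$ \textbf{contradict} each other if $g(x) g'(x) = -1$ for some $x \in \cX$.
A learner is \textbf{$(\alpha,\delta)$-reproducible} on $D$ if the outputs $g, g'$ of two independent runs satisfy
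\[
\Pr(\ell(g) > \alpha) \leq \delta
\qquad , \qquad
\Pr(g \text{ and } g' \text{ contradict each other}) \leq \delta .
\]
\end{defn}

The point $x$ may be chosen after seeing both classifiers, and need not lie in the support of $D$.
The runs share no data, labeled or unlabeled.
Our learners are deterministic, and our lower bounds hold even if the runs share a random seed.
Throughout, $c, C$ and the constants in $O(\cdot)$ are positive and universal, $\alpha, \delta \in (0,1)$, and $\sgn(0) = 1$.
We make the usual measurability assumptions for infinite classes.

It is enough to learn a real-valued \emph{score} that is uniformly close to a fixed one.

\begin{lem}
\label{lem:round}
Let $F : \cX \to [-1,1]$ be a fixed function with $\EE \frac{1 - yF(x)}{2} \leq \frac{\alpha}{4}$,
and let $s : \cX \to [-1,1]$ be a random function with $\EE \sup_x |s(x) - F(x)| \leq \frac18$.
Let $\bar{s}$ be the average of $\lceil 128 \ln(2/\delta) \rceil$ independent copies of $s$, and put
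\[
g(x) = \sgn(\bar{s}(x)) \, \ind{|\bar{s}(x)| > 1/4} .
\]
With probability at least $1 - \delta/2$, we have $\ell(g) \leq \alpha$ and $g(x) \in \{0, \sgn F(x)\}$ for all $x$.
In particular, this learner is $(\alpha,\delta)$-reproducible.
\end{lem}

So our learners give a little more than the definition asks for.
The distribution determines one labeling $\sgn F$ of the whole domain, and the sample only determines how much of it is revealed.

\section{Abstaining with Few Labels}
\label{sec:upper}

\subsection{Finite Ensembles}

Let $\cG$ be a finite set of predictors with $\ln |\cG| \leq L$, and let $\beta > 0$.
As in \cite{FMS04}, the target is an exponentially weighted vote:
\begin{align}
\label{eq:gibbs}
\sigma(h) = \frac{e^{-\beta \err(h)}}{\sum_{h' \in \cG} e^{-\beta \err(h')}}
\qquad , \qquad
F(x) = \sum_{h \in \cG} \sigma(h) h(x) .
\end{align}
An accurate vote needs $\beta \approx L/\alpha$, and a stable one needs the error rates to within about $1/\beta$.
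Estimating them directly takes about $L^2/\alpha$ labels.
We move most of this cost to the unlabeled data:
\begin{enumerate}
\item
Train an ordinary \emph{pilot} classifier $\hat{h} : \cX \to \{-1,1\}$ on a separate labeled sample.
\item
From unlabeled examples $x'_1, \dots, x'_u$ and labeled examples $(x_1,y_1), \dots, (x_n,y_n)$, compute for each $h \in \cG$
\begin{align}
\label{eq:est}
\hat{e}(h) = \frac{1}{u} \sum_{j=1}^{u} \ind{h(x'_j) \neq \hat{h}(x'_j)}
+ \frac{1}{n} \sum_{j=1}^{n} \lrp{ \ind{h(x_j) \neq y_j} - \ind{h(x_j) \neq \hat{h}(x_j)} } .
\end{align}
\item
Output the score $s(x) = \sum_h \hat{\sigma}(h) h(x)$, with probability weights $\hat{\sigma}(h) \propto e^{-\beta \hat{e}(h)}$.
\end{enumerate}
The estimate \eqref{eq:est} is unbiased whatever the pilot is, so runs with different pilots aim at the same $F$.
A labeled example contributes only if the pilot errs on it, so the second sum has small variance.

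\begin{lem}
\label{lem:stable}
Fix a pilot with error $r$, let $\eta_{\cG} = \min_{h \in \cG} \err(h)$, and suppose $n, u \geq 4\beta$. Then
\[
\sum_{h} \sigma(h) \err(h) \leq \eta_{\cG} + \frac{L}{\beta}
\qquad , \qquad
\EE \| \hat{\sigma} - \sigma \|_1 \leq 3 \sqrt{V} ,
\]
where $V = 4 \beta^2 r \lrp{\frac{1}{n} + \frac{1}{u}} + \frac{4 \beta (L + \beta \eta_{\cG})}{u}$.
\end{lem}

Without noise, $n$ labels give a pilot with $r \approx L/n$.
The labeled term of $V$ is then about $\beta^2 L / n^2$, which is small once $n \gg L^{3/2}/\alpha$.
Combining the two lemmas gives the following.

\begin{thm}
\label{thm:finite}
Let $|\cH| \leq p$ with $p \geq 3$, let $L = \ln p$, and let $0 \leq \eta \leq \alpha/8$.
There is a learner that is $(\alpha,\delta)$-reproducible on every distribution with noise at most $\eta$, using
\[
n = O \lrp{ \lrp{ \frac{L^{3/2}}{\alpha} + \frac{\eta L^2}{\alpha^2} } \ln \frac{2}{\delta} }
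\qquad , \qquad
u = O \lrp{ \frac{L^2}{\alpha} \ln \frac{2}{\delta} } .
\]
It makes $O(p(n+u))$ predictor evaluations and arithmetic operations.
\end{thm}

\subsection{Infinite Ensembles}

For an infinite class, unlabeled data can supply a finite cover $\cG$.
Two runs would find different covers, whose votes might be opposite at some points.
We therefore average over many covers, reusing the same labels for all of them.
The number of covers depends on the \emph{dual VC dimension} $d^*$,
the VC dimension of the family of sets $\{h \in \cH : h(x) = 1\}$, $x \in \cX$.
It is less than $2^{d+1}$ for any class of VC dimension $d$, and at most $d+1$ for halfspaces in $\RR^d$.

\begin{thm}
\label{thm:vc}
Let $\cH$ have VC dimension $1 \leq d < \infty$ and dual VC dimension $d^*$.
There is a learner that is $(\alpha,\delta)$-reproducible on every noise-free distribution, using
\[
n = O \lrp{ \frac{d^{3/2} \ln(2/\alpha)}{\alpha} \ln \frac{2}{\delta} }
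\qquad , \qquad
u = O \lrp{ \frac{d \ln(2/\alpha) \, \big(d^* + d \ln(2/\alpha)\big)}{\alpha} \ln \frac{2}{\delta} } .
\]
\end{thm}

The dual dimension does not enter the number of labels.
A supervised learner can run the same method by ignoring most of its labels.
So in the noise-free case, every PAC learnable class is reproducibly learnable.

\section{Predicting with Too Few Examples}
\label{sec:lower}

The exponents $3/2$ and $2$ are both necessary.

\begin{thm}
\label{thm:lower}
For every sufficiently large $p$ there is an ensemble of at most $p$ predictors with the following property.
Let $\alpha \leq 1/8$, $0 \leq \eta \leq \alpha/8$, and $L_0 = \ln p / \ln \ln p$.
Any learner that is $(\alpha, \frac18)$-reproducible on every distribution with noise at most $\eta$ has
\[
n \geq c \lrp{ \frac{L_0^{3/2}}{\alpha} + \frac{\eta L_0^2}{\alpha^2} }
\qquad \text{and} \qquad
n + u \geq c \, \frac{L_0^2}{\alpha} .
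\]
\end{thm}

\begin{thm}
\label{thm:half}
Let $\cH$ be the halfspaces in $\RR^d$, with $d \geq C$, and let $\alpha \leq c$.
Any learner that is $(\alpha, \frac18)$-reproducible on every noise-free distribution has
\[
n \geq c \, \frac{d^{3/2}}{\alpha}
\qquad \text{and} \qquad
n + u \geq c \, \frac{d^2}{\alpha} .
\]
\end{thm}

In both theorems, the bound on $n$ holds even if the learner knows the unlabeled distribution exactly.
Thms. \ref{thm:finite} and \ref{thm:lower} also show when the benefit of unlabeled data ends.
It is a factor of about $\sqrt{L}$ while $\eta \leq \alpha/\sqrt{L}$, and about $\alpha/\eta$ at higher noise.

\subsection{Finding a Contradiction}
\label{sec:hard}

Fix an integer $k \geq 256$.
The domain consists of pairs $(v, \phi) \in \{-1,1\}^k \times \ZZ_{2k}$ and one extra point $\circ$.
For $\theta \in \ZZ_{2k}^k$, set $h_\theta(\circ) = 1$ and
\[
h_\theta(v, \phi) = 1 \quad \iff \quad (\ip{v}{\theta} + \phi) \bmod 2k \;\in\; \{0, \dots, k-1\} .
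\]
Let $w$ be a finitely supported, unimodal probability mass function on $\ZZ$ with $\max_t w(t) \leq 2/k$.
To draw an example $((v,\phi), y)$ from $D_\theta$, draw $v$ and $y$ uniformly and $W \sim w$, all independently, and set
\begin{align}
\label{eq:draw}
\phi = W - k \ind{y = -1} - \ip{v}{\theta} \pmod{2k} .
\end{align}
Thus $h_\theta$ is correct whenever $0 \leq W < k$.
The distribution $D_\theta^\lambda$ draws from $D_\theta$ with probability $\lambda$, and otherwise returns $(\circ, 1)$.
The difficulty of the problem is governed by the mutual information (in nats)
\[
\iota(w) = I(B \,;\, B + W) ,
\]
where $B$ is a sum of $k$ uniform signs, independent of each other and of $W$.

\begin{lem}
\label{lem:key}
Let $\lambda = 8\alpha \leq 1$.
If a supervised learner with $N$ examples is $(\alpha,\frac18)$-reproducible on $D_\theta^\lambda$ for every $\theta$, then
$\displaystyle N \geq \frac{k}{144 \, \lambda \, \iota(w)}$.
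\end{lem}

The idea is to perturb $\theta$ by a random sign vector $U$.
On a random example this moves $\ip{v}{\theta}$ by only about $\sqrt{k}$,
so a run that is accurate for $\theta$ is also accurate for $\theta + U$.
At $v = \pm U$ it moves by $k$, which reverses the label.
If the first run's sample carries much less than $k$ nats about $U$ given $\theta + U$,
we can find a $v$ close to $\pm U$ that is exactly uniform from that run's point of view.
The resulting point is a typical example with one label to the first run,
and a nearly typical example with the other label to the second.

The two exponents come from two choices of $w$.
A flat $w$ makes the unlabeled distribution independent of $\theta$, so that unlabeled data are useless,
but its sharp edges give $\iota(w) = O(1/\sqrt{k})$.
A tapered $w$ keeps examples away from the decision boundary and gives $\iota(w) = O(1/k)$.
In that case the unlabeled distribution depends on $\theta$, and a semi-supervised learner can make use of this.

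\subsection{The Pareto Frontier}

So far we have added errors and abstentions together. They can be separated again at little cost.

\begin{observation}
\label{obs:frontier}
Suppose $\ell(g) \leq \alpha$, and $g_0$ has abstain rate $\alpha_0$ and error rate $\epsilon_0$.
Let $g_1(x) = g(x)$ where $g(x) = g_0(x)$, and $g_1(x) = 0$ elsewhere.
Then $g_1$ has error rate at most $\epsilon_0$ and abstain rate at most $\alpha + \alpha_0 + \epsilon_0$,
and it contradicts only classifiers that $g$ contradicts.
\end{observation}

Consider noise-free data and the part of the frontier where errors are rarer than abstentions, $\epsilon_0 \leq \alpha_0$.
Up to powers of $\ln \ln p$, the smallest miss rate that is reproducibly attainable for all ensembles of size $p$ is
\[
\alpha^* \approx \max \lrp{ \frac{(\ln p)^{3/2}}{n} ,\; \frac{(\ln p)^2}{n+u} }
\]
whenever this quantity is small.
By Thm. \ref{thm:lower}, no point with $\alpha_0 \ll \alpha^*$ can be guaranteed reproducibly.
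By Thm. \ref{thm:finite} and Obs. \ref{obs:frontier}, every point with $\alpha_0 \geq \alpha^*$ that some learner attains
is also attained reproducibly, with the same error rate and at most three times the abstain rate.
So reproducibility cuts the frontier off at $\alpha^*$, and unlabeled data move the cutoff by a factor of up to about $\sqrt{\ln p}$.

\section{Related Work and Discussion}
\label{sec:disc}

\subsection{Related Work}

The closest earlier work is by Freund, Mansour and Schapire (\cite{FMS04}).
They introduced exponential weighting with abstention, so that committed predictions agree with those of a population vote.
They also bound the deviation of their score uniformly over the domain,
which already makes a finite ensemble reproducibly learnable from a number of labels polynomial in $\ln p$.
Selective ensembles (\cite{BLF22}) pursue the same goal for one test point at a time.
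When no reproducibility is required, Jiang (\cite{J26}) determines the noise-free minimax risk of abstaining for every binary class, up to constants.

Replicable learning (\cite{ILPS22}) asks for identical outputs under a shared seed.
It requires finite Littlestone dimension (\cite{ALMM19, BGH23}),
and without the seed, identical outputs generally cannot be had with high probability (\cite{CMY23}).
Hopkins, Impagliazzo and Ye (\cite{HIY25}) reach all VC classes by asking for agreement at a fixed point or on most points,
or by letting the runs share unlabeled data.
We keep the quantifier over all points and share nothing, but allow abstention.

The limits of unlabeled data for ordinary classification are discussed in \cite{BLP08}.
Unlabeled data are known to help in adversarially robust learning,
both in a Gaussian model (\cite{SST18, CRS19}) and for suitable classes and perturbation sets (\cite{AHM22}).
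Our lower bounds share with the Gaussian model the idea of a test point aligned with the learner's estimation error.

Several of our tools are borrowed.
The estimate \eqref{eq:est} is the difference estimator of survey sampling, also used in prediction-powered inference (\cite{ABF23}).
Learning from a cover of the class goes back to \cite{BI91},
and approximating a vote uniformly by means of the dual VC dimension follows \cite{MY16}.

\subsection{Novelty and Extensions}

To our knowledge, the label bound $d^{3/2}$ for all VC classes, both lower bounds, and the separation between them are new.

\paragraph{Replicable learning.}
Identical classifiers do not contradict each other, and our lower bounds allow a shared seed.
So Thm. \ref{thm:lower} implies that replicable PAC learning of a class of size $p$ can require
$c (\ln p / \ln \ln p)^2 / \alpha$ examples, even without noise.
The exponent matches the upper bound of \cite{BGH23}.
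The best earlier noise-free lower bound that we know of has exponent $3/2$ (\cite{LMPS26});
it also uses a class indexed by a discrete torus, which it analyzes through a random walk.

\paragraph{Specialists.}
As in \cite{B16}, the members of the ensemble may themselves abstain.
Call $D$ noise-free if some member has miss rate zero,
and call a set shattered if every $\pm 1$ labeling of it is realized by a member (\cite{AHHM21}).
Here the value of unlabeled data is not bounded by any function of the VC dimension.

\begin{thm}
\label{thm:spec}
For every $N$ there is a finite ensemble of specialists with VC dimension at most $1$ such that
no supervised learner with $N$ examples is $(\frac18,\frac18)$-reproducible on all noise-free distributions,
whereas a semi-supervised learner achieves this with $C$ labels.
\end{thm}

\paragraph{What remains open.}
Our bounds leave gaps that are polynomial in $\ln \ln p$ for finite ensembles, and in $\ln(1/\alpha)$ for halfspaces.
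Noise is treated only for finite ensembles with $\eta \leq \alpha/8$.
The learner of Thm. \ref{thm:vc} enumerates covers, so its running time can be exponential in $d$.
Finally, although the worst-case number of labels is settled when unlabeled data are plentiful,
we do not know whether the dependence of $u$ on $d^*$ can be replaced by a polynomial in $d$.

\appendix

\section{Proofs and Ancillary Results}
\label{sec:proofs}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Lemma \ref{lem:round}]
The uniform distances of the copies from $F$ are i.i.d., lie in $[0,2]$, and have mean at most $1/8$.
By Hoeffding's inequality, the average of $J$ of them exceeds $1/4$ with probability at most $e^{-J/128}$.
So with probability at least $1 - \delta/2$ we have $\sup_x |\bar{s}(x) - F(x)| \leq 1/4$.
On this event, $|\bar{s}(x)| > 1/4$ implies $\sgn \bar{s}(x) = \sgn F(x)$, and $yF(x) > 1/2$ implies $g(x) = y$.
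Markov's inequality then gives
$\ell(g) \leq \Pr \big( \frac{1 - yF(x)}{2} \geq \frac14 \big) \leq \alpha$.
Two runs on which the event holds cannot contradict each other.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
By \eqref{eq:gibbs},
\begin{align}
\label{eq:mgf}
\sum_h \sigma(h) e^{\beta \err(h)} = \frac{|\cG|}{\sum_h e^{-\beta \err(h)}} \leq e^{L + \beta \eta_{\cG}} ,
\end{align}
and the first claim follows from Jensen's inequality.

Put $\Delta_h = \beta (\err(h) - \hat{e}(h))$, which has mean zero.
The vector $\hat{\sigma}$ is the normalization of $a = (\sigma(h) e^{\Delta_h})_h$.
Since $\|\hat{\sigma} - a\|_1 = |1 - \|a\|_1| \leq \|a - \sigma\|_1$,
\begin{align}
\label{eq:norm}
\|\hat{\sigma} - \sigma\|_1 \leq 2 \sum_h \sigma(h) |e^{\Delta_h} - 1| .
\end{align}
If $|\xi| \leq 1$ and $|t| \leq 1$, then $e^{t\xi} \leq 1 + t\xi + t^2\xi^2$,
and so $\EE e^{t(\xi - \EE \xi)} \leq \exp(t^2 \EE \xi^2)$.
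The unlabeled summands of \eqref{eq:est} have second moment at most $\err(h) + r$, and the labeled ones at most $r$.
Taking $t = -2\beta/u$ and $t = -2\beta/n$ respectively,
\[
\EE e^{2\Delta_h} \leq \exp \lrp{ 4\beta^2 r \lrp{\frac1n + \frac1u} } \cdot \lrp{ e^{\beta \err(h)} }^{4\beta/u} .
\]
Since $4\beta/u \leq 1$, concavity and \eqref{eq:mgf} give $\sum_h \sigma(h) \EE e^{2\Delta_h} \leq e^V$.
Also $\EE e^{\Delta_h} \geq 1$, so $\EE (e^{\Delta_h} - 1)^2 \leq \EE e^{2\Delta_h} - 1$.
Applying Cauchy-Schwarz to \eqref{eq:norm}, and using $\|\hat\sigma - \sigma\|_1 \leq 2$,
\[
\EE \|\hat{\sigma} - \sigma\|_1 \leq 2 \min \lrp{ 1, \sqrt{e^V - 1} } \leq 2 \sqrt{V / \ln 2} \leq 3 \sqrt{V} . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Take $\cG = \cH$ and $\beta = 8L/\alpha$, so that $\beta\eta \leq L$.
By Lemma \ref{lem:stable}, $\EE \frac{1 - yF(x)}{2} \leq \eta + L/\beta \leq \alpha/4$.

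Let the pilot minimize the empirical error $\widehat{\err}$ on $n_0$ examples.
Each $h$ satisfies $\EE \exp(-n_0 \widehat{\err}(h)) \leq \exp(-n_0 \err(h)/2)$, because $1 - e^{-1} \geq 1/2$.
Summing over $h$ and using Jensen's inequality gives
$\EE \max_h \big( \frac12 \err(h) - \widehat{\err}(h) \big) \leq L/n_0$.
The pilot's expected empirical error is at most $\eta$, so $\EE r \leq 2(\eta + L/n_0)$.

Use $n_0$ further labeled examples and $u_0$ unlabeled ones in \eqref{eq:est}, where
$n_0 = \lceil C(\beta \sqrt{L} + \beta^2 \eta) \rceil$ and $u_0 = \lceil 2C\beta L \rceil \geq n_0$. Then
\[
\EE V \leq \frac{16 \beta^2 \eta}{n_0} + \frac{16 \beta^2 L}{n_0^2} + \frac{8 \beta L}{u_0} \leq \frac{20}{C} + \frac{16}{C^2} .
\]
For large $C$ we obtain $\EE \sup_x |s(x) - F(x)| \leq \EE \|\hat{\sigma} - \sigma\|_1 \leq 3 \sqrt{\EE V} \leq 1/8$.
Apply Lemma \ref{lem:round}, with fresh data for each copy of $s$.
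\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vc}]
We use three standard facts.
\begin{enumerate}
\item[(i)]
From $n_0$ noise-free examples, the one-inclusion predictor has expected error at most $d/(n_0+1)$ (\cite{HLW94}).
\item[(ii)]
From $m = \lceil C d \ln(2/\alpha) / \alpha \rceil$ noise-free examples,
any rule that outputs a consistent member of $\cH$ has expected error at most $\alpha/8$ (\cite{BEHW89}).
\item[(iii)]
If $h_1, \dots, h_K$ are i.i.d. random members of $\cH$, then
$\EE \sup_x | \frac1K \sum_i h_i(x) - \EE h_1(x) | \leq C \sqrt{(d^*+1)/K}$
(the uniform law for VC classes; \cite{BLM13}, Ch. 13).
\end{enumerate}
For an unlabeled sample $T$ of size $m$, let $\cG_T$ contain one member of $\cH$ for each labeling that $\cH$ realizes on $T$,
chosen by a fixed rule.
By Sauer's lemma, $\ln |\cG_T| \leq L := d \ln(em/d) = O(d \ln(2/\alpha))$.
One of its members is consistent with the true labels of $T$, so $\EE \eta_{\cG_T} \leq \alpha/8$ by (ii).
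Set $\beta = 8L/\alpha$, define $\sigma_T$ and $F_T$ by \eqref{eq:gibbs} for $\cG_T$, and let $F = \EE_T F_T$.
This function depends only on the distribution, and by Lemma \ref{lem:stable},
$\EE \frac{1 - yF(x)}{2} \leq \frac{\alpha}{8} + \frac{L}{\beta} = \frac{\alpha}{4}$.

Let $n_0 = \lceil C\beta\sqrt{d} \rceil$ and $u_0 = \lceil C\beta L \rceil \geq n_0$.
Train the pilot by (i), and draw fresh samples of sizes $n_0$ and $u_0$ for \eqref{eq:est}.
Independently draw $T_1, \dots, T_K$.
For each $i$, compute the score $s_i$ on $\cG_{T_i}$, always with the same pilot and the same two samples.
Output $s = \frac1K \sum_i s_i$. Then
\[
\sup_x |s(x) - F(x)| \leq \frac1K \sum_{i=1}^K \| \hat{\sigma}_{T_i} - \sigma_{T_i} \|_1
+ \sup_x \Big| \frac1K \sum_{i=1}^K F_{T_i}(x) - F(x) \Big| .
\]
Lemma \ref{lem:stable} applies conditionally on $T_i$ and the pilot,
with $\EE V \leq 8\beta^2 d/n_0^2 + 8\beta L/u_0$.
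So the first term has mean at most $1/16$ for large $C$.
For the second, draw $h_i \sim \sigma_{T_i}$ independently.
These are i.i.d., and $F_{T_i}$ is the conditional mean of $h_i$.
By Jensen's inequality and (iii), the second term has mean at most $1/16$ for some $K = O(d^*+1)$.
One copy of $s$ uses $2n_0$ labeled and $u_0 + Km$ unlabeled examples. Apply Lemma \ref{lem:round}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Write $\mathrm{TV}$ for total variation distance.
By unimodality, $\mathrm{TV}(W, W+1) = \max_t w(t)$, so
\begin{align}
\label{eq:shift}
\mathrm{TV}(W, W + t) \leq 2|t|/k \qquad \text{for all } t \in \ZZ .
\end{align}
Draw $\theta$ uniformly. Given $\theta$, draw independent samples $S, S'$ of size $N$ from $D_\theta^\lambda$,
and let $g, g'$ be the learner's outputs.
The random seeds of the two runs may have any joint law, and are independent of all other draws below.
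Let $\ell_\theta$ denote the miss rate under $D_\theta$.
With probability at least $7/8$ we have $\ell_\theta(g) \leq \alpha/\lambda = 1/8$, and likewise for $g'$. Hence
\begin{align}
\label{eq:quarter}
\EE \ell_\theta(g) \leq 1/4 \qquad , \qquad \EE \ell_\theta(g') \leq 1/4 .
\end{align}

\emph{Step 1: a direction hidden from both runs.}
Draw $U$ uniformly from $\{-1,1\}^k$, and put $\hat{\theta} = \theta + U$.
Obtain $A$ from $S$ by replacing each $\phi_j$ with
\[
\phi_j + \ip{v_j}{\hat{\theta}} = W_j - k\ind{y_j = -1} + \ip{v_j}{U} \pmod{2k} ,
\]
and leaving copies of $(\circ,1)$ unchanged.
Then $(U,A)$ is independent of $\theta$, and $S$ is a function of $(\hat{\theta}, A)$.

The entries $A_j$ are i.i.d. given $U$, so $I(U;A) \leq N \, I(U;A_1)$.
Whether the first example is $(\circ,1)$ is independent of $U$, and so are $v_1$ and $y_1$.
Given these, $A_1$ is either constant or a function of $W_1 + \ip{v_1}{U}$.
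Therefore $I(U;A) \leq N \lambda \, \iota(w)$.

By Lemma \ref{lem:marton}, we can construct from $(U,A)$ and fresh randomness a uniform $\tilde{U} \in \{-1,1\}^k$
that is independent of $A$, and whose Hamming distance $R$ from $U$ satisfies
\begin{align}
\label{eq:ham}
\EE R \leq \sqrt{k N \lambda \, \iota(w) / 2} .
\end{align}
The triple $(U, A, \tilde{U})$ is independent of $(\theta, S')$.
Since $\theta$ is uniform on a group, the triple is also independent of $\hat{\theta}$. So
\begin{align}
\label{eq:indep}
\tilde{U} \text{ is independent of } (\hat{\theta}, A) , \quad \text{and} \quad
\tilde{U} \text{ is independent of } (\theta, S') .
\end{align}
Draw a fresh uniform sign $y$ and a fresh $W \sim w$, and define the test point $x = (v,\phi)$ by
\[
v = y \tilde{U} \qquad , \qquad \phi = W - k\ind{y = -1} - \ip{v}{\hat{\theta}} .
\]

\emph{Step 2: the first run predicts $y$.}
By \eqref{eq:indep}, the conditional law of $(x,y)$ given $(\hat{\theta}, A)$ is exactly $D_{\hat{\theta}}$.
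By \eqref{eq:shift}, $\mathrm{TV}(D_\theta, D_{\hat{\theta}}) \leq 2 \EE |B| / k \leq 2/\sqrt{k}$.
With \eqref{eq:quarter}, this gives
\[
\Pr(g(x) \neq y) \leq \frac14 + \frac{2}{\sqrt{k}} \leq \frac38 .
\]

\emph{Step 3: the second run predicts $-y$.}
We have $\ip{v}{U} = y(k - 2R)$ and $\ind{y = -1} + y = \ind{-y = -1}$, so
\[
\phi = (W + 2yR) - k\ind{-y = -1} - \ip{v}{\theta} .
\]
By \eqref{eq:indep}, the pair $(v,-y)$ is uniform given $(\theta,S')$.
So $(x,-y)$ is generated as in \eqref{eq:draw}, except that $W$ is replaced by $W + 2yR$.
Condition on all the draws other than $W$.
By \eqref{eq:shift}, we can couple $W + 2yR$ with a variable of conditional law $w$
so that they differ with probability at most $4R/k$. Thus
\[
\Pr(g'(x) \neq -y) \leq \frac14 + \frac{4 \EE R}{k} .
\]

Combining Steps 2 and 3 with \eqref{eq:ham}, the runs contradict each other at $x$ with probability at least
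$\frac38 - 3\sqrt{N \lambda \, \iota(w) / k}$.
This is at most $\frac18$ only if $N \lambda \, \iota(w) \geq k/144$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Use the ensemble of Section \ref{sec:hard} with the largest $k$ such that $(2k)^k \leq p$, so that $k \geq c L_0$.
We apply Lemma \ref{lem:key} to the three mass functions of Lemma \ref{lem:info}.

With $w_{\mathrm{taper}}$ the distributions are noise-free.
A semi-supervised learner can be run on $n+u$ labeled examples, so $n + u \geq c k^2/\alpha$.

The functions $w_{\mathrm{flat}}$ and $w_m$ are supported in $\{0, \dots, 2k-1\}$, and satisfy $w(t) + w(t+k) = 1/k$ for $0 \leq t < k$.
So $\phi$ is uniform given $v$, and the unlabeled distribution does not depend on $\theta$.
Unlabeled examples can then be generated from the random seed, and Lemma \ref{lem:key} applies with $N = n$.
With $w_{\mathrm{flat}}$ the distributions are noise-free, and we get $n \geq c k^{3/2}/\alpha$.

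Finally, let $m = \lfloor \eta k / \lambda \rfloor \leq k$.
If $m = 0$, then $\eta k^2/\alpha^2 < 8k/\alpha$, which the last bound already covers.
Otherwise, with $w_m$ the noise is at most $\lambda \Pr(W \geq k) \leq \lambda m / k \leq \eta$.
Since $m \geq \eta k/(2\lambda)$, we get $n \geq k m / (144 \pi^2 \lambda) \geq c \eta k^2 / \alpha^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
In both parts, $\circ$ is the origin.

\emph{The bound on $n+u$.}
Let $k = d-1$, and repeat the proof of Lemma \ref{lem:key} with $w_{\mathrm{taper}}$ over $\ZZ$, without reducing modulo $2k$.
Each $D_\theta^\lambda$ is then labeled correctly by the halfspace $\sgn(\ip{v}{\theta} + \phi)$.
Draw $\theta$ uniformly from $\{1, \dots, M\}^k$.
The finite group was used only to show that $\hat{\theta}$ is independent of $(U, A, \tilde{U})$.
Now the law of $(\hat{\theta}, U, A, \tilde{U})$ is within total variation $k/M$ of that of $(\theta, U, A, \tilde{U})$,
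which adds $O(k/M)$ to the bound in Step 2.
Letting $M \to \infty$ gives $n + u \geq c k^2 / \alpha$.

\emph{The bound on $n$.}
Let $k = \lfloor d/2 \rfloor$ and $\mathbb{T} = \RR / 2\pi\ZZ$.
Identify $z \in \mathbb{T}^k$ with $(\cos z_i, \sin z_i)_{i \leq k} \in \RR^{2k}$, and write $\Gamma(z) = \sum_i \cos z_i$.
For $\theta \in \mathbb{T}^k$, the function $h_\theta(z) = \sgn \Gamma(z - \theta)$ is a homogeneous halfspace.
Let $D_\theta$ draw $z$ uniformly and label it by $h_\theta$, and define $D_\theta^\lambda$ as before, with $\lambda = 10^8 \alpha$.
The unlabeled distribution does not depend on $\theta$, so we may assume that the learner is supervised.
Draw $\theta$ uniformly, and then $S, S', g, g'$ and $U$ as before.
Each of $\ell_\theta(g)$ and $\ell_\theta(g')$ is at most $10^{-8}$ with probability at least $7/8$.

Let $t = 5/\sqrt{k}$ and $\gamma = 2 \arcsin t$, so that $\gamma \leq \tan \gamma \leq 11/\sqrt{k}$ for large $k$.
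Put $\hat{\theta} = \theta + \gamma U$, and obtain $A$ from $S$ by replacing each $z$ with $\psi = z - \hat{\theta}$.
Again $(U,A)$ is independent of $\theta$.
Each $\psi$ is uniform and independent of $U$, and its label is
\[
y = \sgn \Gamma(\psi + \gamma U) = \sgn \Big( \Gamma(\psi) - \tan\gamma \sum_i U_i \sin \psi_i \Big) .
\]
By Hoeffding's inequality, $\Pr(y \neq \sgn \Gamma(\psi) \mid \psi) \leq q(\psi) := e^{-\Gamma(\psi)^2/242}$.
By the Berry-Esseen theorem, $\Gamma(\psi)$ lies in any given unit interval with probability $O(k^{-1/2})$,
so $\EE \sqrt{q(\psi)} = O(k^{-1/2})$.
This has two consequences.
First, $h_\theta$ and $h_{\hat{\theta}}$ differ on a set of measure $O(k^{-1/2})$; by symmetry, that measure is the same for all $U$.
Second, by \eqref{eq:xlogx}, $I(U;A) \leq n \lambda H(y \mid \psi) \leq 2 n \lambda \, \EE \sqrt{q(\psi)} = O(n\lambda/\sqrt{k})$.

Construct $\tilde{U}$ and $R$ by Lemma \ref{lem:marton}, so that \eqref{eq:indep} holds.
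The test point is $x = \hat{\theta} + \zeta$, where given $\tilde{U}$ the coordinates of $\zeta$ are drawn independently, with densities
\[
1 + \cos \lrp{ \zeta_i - \tfrac{\pi - \gamma}{2} \tilde{U}_i } .
\]
All densities here are relative to the uniform distribution.
Define $\nu_{\pm}(\zeta) = \prod_i (1 \pm t \cos \zeta_i)$.
Averaging over $\tilde{U}$ shows that $x - \hat{\theta}$ has density $\nu_+$ given $(\hat{\theta}, A)$.
Similarly, $\zeta + \gamma \tilde{U}$ has density $\nu_-$ given $(\theta, S')$, because $\cos \frac{\pi + \gamma}{2} = -t$.

The vector $x - \theta = \zeta + \gamma U$ differs from $\zeta + \gamma \tilde{U}$ by shifts of $\pm 2\gamma$ in $R$ coordinates.
The Hellinger affinity between the density $1 + \cos a$ and such a shift of it is
$\EE_a | 2 \cos(a/2) \cos(a/2 + \gamma) | \geq \cos \gamma$.
So conditionally on all the earlier draws, the laws of the two vectors are within total variation
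$\sqrt{1 - \cos^{2R} \gamma} \leq \gamma \sqrt{R}$.

Under $\nu_\pm$, the sum $\Gamma$ has mean $\pm kt/2$ and variance at most $k/2$.
So its sign differs from $\pm 1$ with probability at most $2/(kt^2) = 0.08$.
Also $\EE \nu_\pm^2 = (1 + t^2/2)^k \leq e^{12.5}$ under the uniform distribution,
so a set of uniform measure $a$ has $\nu_\pm$-measure at most $520 \sqrt{a}$.
Apply this to $\{\zeta : g(\hat\theta + \zeta) \neq \sgn \Gamma(\zeta)\}$ and $\{\zeta : g'(\theta + \zeta) \neq \sgn \Gamma(\zeta)\}$.
Each has measure at most $10^{-8} + O(k^{-1/2})$ with probability at least $7/8$. For large $k$, therefore,
\[
\Pr(g(x) \neq 1) \leq 0.08 + \tfrac18 + 0.06 = 0.265
\qquad , \qquad
\Pr(g'(x) \neq -1) \leq 0.265 + \gamma \sqrt{\EE R} .
\]
The runs contradict each other with probability at least $0.47 - \gamma\sqrt{\EE R}$, so reproducibility forces $\EE R \geq ck$.
By Lemma \ref{lem:marton}, $I(U;A) \geq 2c^2 k$.
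Comparing with $I(U;A) = O(n\lambda/\sqrt{k})$ proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
Let $K = 100(N+1)^2$ and $\cX = \{1, \dots, M\}$; asymptotics below are as $M \to \infty$ with $N$ fixed.
For each pair of distinct points, independently forbid one of its four joint labelings, chosen uniformly.
A \emph{clique} is a sequence of labeled, distinct points containing no forbidden pair.
Each clique defines a specialist that predicts its labels and abstains elsewhere.
No pair is shattered, so the VC dimension is at most $1$.

Fix $j \leq K$ distinct labeled points $(x_i,y_i)$ and signs $a_1, \dots, a_j$.
The number of other points $x$ such that $(x,a_i)$ is allowed together with $(x_i,y_i)$ for all $i$ is binomial with parameters $M-j$ and $(3/4)^j$.
By Chernoff's bound and a union bound, we can fix the forbidden pairs so that all these counts are $(1+o(1)) M (3/4)^j$, uniformly.

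Draw a tuple $(S, S', (x,y))$ of $2N+1$ distinct labeled points, with $|S| = |S'| = N$, uniformly subject to each of
\[
(S,S') \quad , \quad (S,(x,y)) \quad , \quad (S',(x,-y))
\]
being a clique.
Count the completions of any one of these three cliques to a whole tuple, adding a point at a time.
The count is independent of the clique, up to a factor $1+o(1)$.
So each of the three is within total variation $o(1)$ of a uniform clique of its length.
The same holds for any fixed distinct positions of a uniform clique of length $K$.

Let $D$ be the uniform distribution on a uniformly random clique of length $K$. It is noise-free,
and $2N$ or $N+1$ draws from it contain a repetition with probability at most $0.02$.
So up to total variation $0.02 + o(1)$ each, $(S,S')$ is a pair of independent samples from $D$,
and each of the other two cliques is a sample from $D$ followed by a test example.
An $(\frac18,\frac18)$-reproducible learner has expected miss rate at most $1/4$.
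Its two runs would therefore contradict each other with probability at least $1 - \frac14 - \frac14 - 0.06 - o(1) > \frac18$, which is impossible.

For the semi-supervised learner, follow the proof of Theorem \ref{thm:vc} with $\alpha = \delta = 1/8$.
For specialists of VC dimension at most $1$, the one-inclusion predictor is a function $\cX \to \{-1,1\}$
with expected error $O(1/m)$ after $m$ examples (\cite{AHHM21}).
Use it as the pilot, and let $\cG_T$ consist of its outputs on all realizable labelings of $T$.
A constant $m$ gives $\EE \eta_{\cG_T} \leq \alpha/8$ and $\ln |\cG_T| \leq m$, so the number of labels is a universal constant.
Fact (iii) applies to the class of all functions on $\cX$, whose dual VC dimension is at most $\log_2 M$.
This affects only the number of unlabeled examples.
\end{proof}

\subsection{Ancillary Results}

\begin{lem}
\label{lem:marton}
Let $U$ be uniform on $\{-1,1\}^k$, and jointly distributed with $A$.
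From $(U,A)$ and independent randomness, one can construct a uniform $\tilde{U} \in \{-1,1\}^k$ that is independent of $A$,
and whose Hamming distance $R$ from $U$ satisfies $\EE R \leq \sqrt{k \, I(U;A) / 2}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:marton}]
Marton's transportation inequality (\cite{M86}; \cite{BLM13}, Ch. 8) states that any distribution $Q$ on $\{-1,1\}^k$
can be coupled with the uniform distribution $P$ at expected Hamming distance at most $\sqrt{k \, \mathrm{KL}(Q \| P) / 2}$.
Apply it to the law of $U$ given $A$, and average over $A$ using Jensen's inequality.
\end{proof}

\begin{lem}
\label{lem:info}
Define the following mass functions on $\ZZ$, which vanish outside the stated ranges.
For $0 \leq t < k$, let $w_{\mathrm{flat}}(t) = \frac1k$ and $w_{\mathrm{taper}}(t) = \frac2k \sin^2 \frac{\pi t}{k}$.
For an integer $1 \leq m \leq k$, let
\[
k \, w_m(t) =
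\begin{cases}
\sin^2 \frac{\pi t}{2m} & 0 \leq t \leq m \\
1 & m \leq t \leq k \\
\cos^2 \frac{\pi (t-k)}{2m} & k \leq t \leq k+m .
\end{cases}
\]
Each is unimodal with maximum at most $2/k$, and
\[
\iota(w_{\mathrm{flat}}) \leq \frac{11}{\sqrt{k}}
\qquad , \qquad
\iota(w_{\mathrm{taper}}) \leq \frac{4\pi^2}{k}
\qquad , \qquad
\iota(w_m) \leq \frac{\pi^2}{m} .
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:info}]
Only the information bounds need proof.
For $q \in [0,1]$ we have both $q \ln(1/q) \leq \sqrt{q}$ and $q \ln(1/q) \leq 1-q$, so
\begin{align}
\label{eq:xlogx}
q \ln(1/q) \leq \sqrt{\min(q, 1-q)} .
\end{align}
For $w_{\mathrm{flat}}$, put $q_t = \Pr(0 \leq t - B < k)$. Then
$\iota = H(B+W) - \ln k = \frac1k \sum_t q_t \ln(1/q_t)$.
Let $j \geq 1$ be the distance from $t$ to whichever of $\{0, \dots, k-1\}$ and its complement does not contain $t$.
Then $\min(q_t, 1-q_t) \leq \Pr(|B| \geq j) \leq 2e^{-j^2/(2k)}$, and each $j$ occurs for at most four values of $t$. So
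\[
\iota(w_{\mathrm{flat}}) \leq \frac{4\sqrt{2}}{k} \sum_{j \geq 1} e^{-j^2/(4k)} \leq \frac{4\sqrt{2\pi}}{\sqrt{k}} \leq \frac{11}{\sqrt{k}} .
\]

For the other two bounds we use the logarithmic Sobolev inequality on the cube (\cite{BLM13}, Thm. 5.1).
Write $\Ent(Z) = \EE Z \ln Z - \EE Z \ln \EE Z$, and let $U^{(i)}$ be the uniform sign vector $U$ with its $i$th sign flipped.
The inequality states that
$\Ent(G(U)^2) \leq \frac12 \sum_{i} \EE (G(U) - G(U^{(i)}))^2$ for every real function $G$.
Let $f = \sqrt{w}$, and apply it to $G(U) = f(t - \sum_i U_i)$ for each $t$:
\[
\iota(w) = \sum_t \Ent \big( f(t-B)^2 \big)
\leq \frac{k}{2} \sum_t (f(t+2) - f(t))^2
\leq 2k \sum_t (f(t+1) - f(t))^2 .
\]
For $w_{\mathrm{taper}}$, there are at most $k$ nonzero increments, each of magnitude at most $\sqrt{2/k} \cdot \pi/k$.
For $w_m$, there are at most $2m$, each of magnitude at most $\pi/(2m\sqrt{k})$.
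Substituting gives the result.
\end{proof}

\end{document}
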